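# Path Length and Turning in Planar Bearing-Only Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how short the paths of a bearing-only homing controller can be when the controller is a time-invariant vector field without memory. The robot is a planar single integrator with a compass and exact bearings, and the landmark ranges are unknown. For two landmarks and starting points behind the home, we prove a trade-off between length and turning. If a locally Lipschitz field has excess length at most $\epsilon$ on an open set of ranges and starts, then some of its paths have total turning $\Omega(\epsilon^{-1})$ and peak curvature $\Omega(\epsilon^{-2})$. The first exponent is optimal. On any compact set of such ranges and starts, a smooth field attains excess $\epsilon$ with turning $O(\epsilon^{-1}\log^3\epsilon^{-1})$ from almost every start. The construction also handles detours forced by a limited field of view, without a rate for the turning. For three or more non-collinear landmarks and any compact set of ranges and feasible starts, one smooth field keeps all landmarks in view and reaches home within $\epsilon$ of the shortest feasible length, from almost every start.

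## I. INTRODUCTION

A monocular camera tells a robot the directions of the landmarks around it, but not their distances. These directions suffice to return to a location where an earlier picture was taken, a task known as visual homing. In the plane, however, the two pictures do not determine the direction of the home. It is therefore unclear how efficient a controller can be if it reacts only to the current picture.

Existing guarantees mainly concern convergence and visibility. The average landmark vector method [1] belongs to a family of globally convergent gradient laws [2], and barrier functions can keep features in view under bounded range errors [3]. Karimian and Tron [4] formulated homing under field of view (FOV) constraints and proposed a memoryless navigation field for it. Their problem is the starting point of this paper. They do not bound the length of the resulting paths.

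Short paths have been sought in several ways. Franz et al. [5] approximate the home direction from an assumed distribution of ranges. Wang, Andersson and Tron [6], whose question is closest to ours, shorten the paths of bearing-based formation controllers by numerical tuning. Optimal or nearly optimal motions are known when the geometry and the state are given [7], [8], or when the robot stores what it has seen [9]. The bending of smooth feedback plans in known maps is studied in [10]. We know of no earlier planar bearing-only field whose paths are provably close to shortest, and of no lower bound on the turning this requires.

***Our approach.*** We give a lower bound and a construction, both for a planar single integrator with exact bearings in a fixed frame and a freely rotating camera.

1) For two landmarks and starts behind the home, excess length $\epsilon$ forces turning of order $1/\epsilon$, although the shortest path is straight (Theorem 1). The reason is that a nearly straight stretch of trajectory in one scene acts as a wall in another scene. For any number of landmarks, there are scenes where the same bound holds for all fields that read only the average bearing direction and one fixed angle, the minimal representation suggested in [4] (Corollary 1).

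2) On compact sets of two-landmark scenes and starts behind the home, the turning bound is attained up to logarithmic factors (Theorem 2).

3) On compact sets of non-collinear scenes and feasible starts, the excess can be made arbitrarily small, even when the robot must go around FOV obstacles whose position it does not know (Theorem 3).

The constructed fields work from almost every start in the given set. They draw the robot onto a network of curves in measurement space. Before each junction, a small sideways offset records which branch is better in the actual scene.

Several ingredients have precedents. Chaining attracting regions follows [8], [11]. Steering a continuum of systems with one input is the idea of ensemble control [12], [13]. Storing information in a position is familiar from oblivious robots [14]. Line networks and multiscale trees with small detours appear in [15], [16].

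## II. NOTATION AND PRELIMINARIES

The home is the origin of $\mathbb R^2$, and $\mathbf e(\mathbf x)\doteq-\mathbf x/\|\mathbf x\|$ is the direction towards it. The landmarks $\mathbf p_1,\dots,\mathbf p_k$, with $k\ge2$, have ranges $r_i=\|\mathbf p_i-\mathbf x\|$ and bearings $\mathbf u_i=(\mathbf p_i-\mathbf x)/r_i$. We write $\mathbf u$ for the tuple of bearings, $\perp$ for rotation by $\pi/2$, and $\mathrm{TV}$ for total variation. The *turning* of a path is the total variation of its heading angle. Its *peak curvature* is the Lipschitz constant of that angle with respect to arc length.

Fix a field of view $\phi<\pi$, and distinct desired bearings $\mathbf u_i^*$ that fit in a sector of angle less than $\phi$. Then $\mathbf p_i=\rho_i\mathbf u_i^*$ with $\rho_i>0$. Scaling the landmarks about the home only scales the paths of a bearing-only field, so we take $\rho_1=1$ as the unit of length. We call $\sigma=(\rho_2,\dots,\rho_k)$ the *scene*.

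The *feasible set* $\mathcal F_\sigma$ consists of the points where all bearings are defined and fit in a sector of angle less than $\phi$. Outside the convex hull of the landmarks, this is the pairwise constraint of [4]. Let $L_\sigma(\mathbf x)$ be the infimum of the lengths of paths in $\mathcal F_\sigma$ from $\mathbf x$ to the home.

**Definition 1.** For $k\ge3$, let $\mathcal D$ be the set of pairs $(\sigma,\mathbf x)$ with non-collinear landmarks and $\mathbf x\in\mathcal F_\sigma$. For $k=2$, let $\mathcal D$ be the set of pairs with $\mathbf x\in\mathcal F_\sigma$ strictly on the home's side of the line through the landmarks.

The set $\mathcal D$ is open. For any set of pairs, a subscript $\sigma$ denotes its slice at that scene.

**Lemma 1.** *The function $L$ is finite and continuous on $\mathcal D$. It does not change if paths are restricted to $\mathcal D_\sigma$.*

*Proof.* Moving radially away from a point of the hull preserves feasibility, because it has the same effect on the bearings as shrinking the hull. All distant points are feasible. Hence the open set $\mathcal F_\sigma$ is connected, and $L$ is finite.

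Let $k\ge3$. A feasible path stays feasible in nearby scenes, so $L$ is upper semicontinuous. Let $T$ be the dilation by $1+\lambda$, with $\lambda>0$, about an interior point of the hull of $\sigma$. For $\sigma'$ near $\sigma$, the image under $T$ of the hull of $\sigma'$ contains the hull of $\sigma$. Thus $T\mathcal F_{\sigma'}\subset\mathcal F_\sigma$. For small $\lambda$ and $\mathbf x'$ near $\mathbf x$, it follows that
$$L_\sigma(\mathbf x)\le(1+\lambda)L_{\sigma'}(\mathbf x')+\|T\mathbf x'-\mathbf x\|+\|T\mathbf 0\|.$$
This gives lower semicontinuity.

For $k=2$, the set $\mathcal F_\sigma$ is the image of a fixed open set under a similarity that is continuous in $\sigma$. So $L$ is continuous. The set is also symmetric about the line through the landmarks. Any path can therefore be reflected to the home's side and then moved slightly off the line. ∎

**Lemma 2.** *A path from $\mathbf x$ to the home with unit tangent $\mathbf t$ and length at most $\|\mathbf x\|+\epsilon$ satisfies $\int\|\mathbf t-\mathbf e\|^2\,d\ell\le2\epsilon$.*

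*Proof.* Integrate $\|\mathbf t-\mathbf e\|^2=2(1+d\|\mathbf x\|/d\ell)$. ∎

**Lemma 3.** *Let $\xi,\bar\xi$ be $C^1$ functions on a compact interval with $\dot\xi=\lambda(t)(\bar\xi-\xi)$, where $\lambda$ does not change sign. Then*
$$\mathrm{TV}(\xi)\le\max|\xi-\bar\xi|+\mathrm{TV}(\bar\xi),\qquad \mathrm{TV}(\arctan\xi)\le\pi+\mathrm{TV}(\arctan\bar\xi).$$

*Proof.* Reversing time if necessary, assume $\lambda\ge0$. Then $\frac{d}{dt}|\xi-\bar\xi|\le-|\dot\xi|+|\dot{\bar\xi}|$ almost everywhere, and integration gives the first bound. The pair $\arctan\xi,\arctan\bar\xi$ satisfies an equation of the same form, which gives the second. ∎

## III. BEARING-ONLY NAVIGATION ALONG SHORT PATHS

A *field* is a locally Lipschitz map $\boldsymbol f$ from an open set of bearing tuples to $\mathbb R^2$. The robot obeys $\dot{\mathbf x}=\boldsymbol f(\mathbf u)$.

**Problem 1.** Given a compact set $\mathcal K\subset\mathcal D$ and $\epsilon>0$, find a field with the following property. For every scene $\sigma$ and almost every $\mathbf x\in\mathcal K_\sigma$, the trajectory from $\mathbf x$ stays in $\mathcal F_\sigma$, converges to the home, and has length at most $L_\sigma(\mathbf x)+\epsilon$.

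We call such a field *$\epsilon$-short on $\mathcal K$*. It may depend on $\phi$, $\mathcal K$, $\epsilon$ and the desired bearings, but not on the scene.

### A. Lower bound on turning

We first compare two closed-loop systems that apply the same velocity at corresponding points.

**Lemma 4.** *Let $\Phi:W\to W'$ be a $C^1$ diffeomorphism between open subsets of $\mathbb R^2\setminus\{\mathbf 0\}$, and let $\mathbf x_0\in W$. Suppose that $\mathbf e(\mathbf x_0)$ and $\mathbf e(\Phi(\mathbf x_0))$ lie strictly on opposite sides of the line spanned by $D\Phi(\mathbf x_0)\mathbf e(\mathbf x_0)$. Then there are $c_0,\epsilon_0>0$ and a disc $U\subset W$ such that the following holds for $0<\epsilon\le\epsilon_0$.*

*Let $F,F'$ be locally Lipschitz planar vector fields with $F'\circ\Phi=F$ on $W$. Suppose that almost every trajectory of $F$ from $W$, and of $F'$ from $W'$, converges to the origin with length at most $\|\mathbf x(0)\|+\epsilon$. Then almost every trajectory of $F$ from $U$ has turning at least $c_0/\epsilon$ and peak curvature at least $c_0/\epsilon^2$.*

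*Proof.* Call a trajectory *short* if it converges with the stated length. Put $\mathbf e_0=\mathbf e(\mathbf x_0)$, and let $\mathbf d$ be the unit vector along $D\Phi(\mathbf x_0)\mathbf e_0$. Choose a unit vector $\mathbf n\perp\mathbf d$ and $\beta>0$ with
$$\mathbf n^\mathsf T\mathbf e_0\ge8\beta,\qquad \mathbf n^\mathsf T\mathbf e(\Phi(\mathbf x_0))\le-8\beta .$$
Shrink $W$ and $W'$ so that $\mathbf n^\mathsf T\mathbf e\le-7\beta$ on $W'$.

By continuity there are small $\theta,R,c_1>0$ such that the closed disc of radius $2R$ about $\mathbf x_0$ lies in $W$ and the following holds on it. The angle between $\mathbf e$ and $\mathbf e_0$ is at most $\theta$, and every unit vector $\mathbf t$ with $\measuredangle(\mathbf t,\mathbf e_0)\le3\theta$ satisfies
$$\mathbf n^\mathsf T\mathbf t\ge7\beta,\qquad \mathbf d^\mathsf TD\Phi\,\mathbf t\ge c_1,\qquad|\mathbf n^\mathsf TD\Phi\,\mathbf t|\le\beta\,\mathbf d^\mathsf TD\Phi\,\mathbf t. \tag{1}$$
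Let $U$ be the concentric disc of radius $R$, and fix $M>\max\{1/(2c_1\beta^2),\,2/\sin^2\theta\}$.

Take a short trajectory of $F$ from $U$. Its velocity never vanishes, by uniqueness of solutions. From its first $R$ units of length, cut $\lfloor R/(M\epsilon)\rfloor$ consecutive arcs of length $M\epsilon$. By Lemma 2, each arc has a point where $\measuredangle(\mathbf t,\mathbf e_0)\le2\theta$.

We claim that each arc also has a point where $\measuredangle(\mathbf t,\mathbf e_0)>3\theta$. Suppose that some arc has none. Use coordinates $(\xi_1,\xi_2)$ along $(\mathbf d,\mathbf n)$, centered at the image of its midpoint, and put $\varrho=c_1M\epsilon/2$. For small $\epsilon$, the disc of radius $\varrho$ about this center lies in $W'$. By (1), the image of the arc contains a graph $\xi_2=\omega(\xi_1)$ over $|\xi_1|\le\varrho$, with $\omega(0)=0$ and $|\omega'|\le\beta$.

On this graph, $F'$ is a positive multiple of the corresponding tangent $\mathbf t$, and $(\mathbf n-\omega'\mathbf d)^\mathsf T\mathbf t\ge6\beta>0$. So no trajectory of $F'$ can reach the graph from above.

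Start a short trajectory of $F'$ above the graph, within $\beta\varrho/2$ of the center. During its first $\varrho/2$ units of length it stays in the disc and above the graph. Its change in $\xi_2$ is therefore at least $-3\beta\varrho/2$. By Lemma 2 and the Cauchy–Schwarz inequality, the same change is at most $-7\beta\varrho/2+\sqrt{\epsilon\varrho}$. Hence $\varrho\le\epsilon/(4\beta^2)$. This contradicts the choice of $M$ and proves the claim.

Each arc thus turns by at least $\theta$, which gives the first bound. Now let $\Lambda$ be the peak curvature. Each arc contains a piece of length at least $\theta/\Lambda$ on which $\measuredangle(\mathbf t,\mathbf e_0)\ge2\theta$. Lemma 2 yields
$$\lfloor R/(M\epsilon)\rfloor\,(\theta/\Lambda)\sin^2\theta\le2\epsilon,$$
which gives the second bound. ∎

For $k=2$, write $\sigma=\rho$ and $\mathbf x=-(x_1\mathbf u_1^*+x_2\mathbf u_2^*)$. The region *behind the home* is $\mathcal B\doteq\{x_1,x_2>0\}$. In this region, $\mathbf u_1$ and $\mathbf u_2$ are positive multiples of $\tau_1\mathbf u_1^*+\mathbf u_2^*$ and $\mathbf u_1^*+\tau_2\mathbf u_2^*$, where
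$$\tau_1=\frac{1+x_1}{x_2},\qquad\tau_2=\frac{\rho+x_2}{x_1}. \tag{2}$$
Both bearings lie between the desired ones. Hence $\mathcal B\subset\mathcal D_\rho$, and $L_\rho(\mathbf x)=\|\mathbf x\|$ on $\mathcal B$.

**Theorem 1.** *Let $k=2$, and let $\mathcal K\subset(0,\infty)\times\mathcal B$ be compact with nonempty interior. There are $c_0,\epsilon_0>0$, a scene $\rho$ and a disc $U\subset\mathcal K_\rho$ with the following property. If $0<\epsilon\le\epsilon_0$ and a field is $\epsilon$-short on $\mathcal K$, then in the scene $\rho$ almost every trajectory from $U$ has turning at least $c_0/\epsilon$ and peak curvature at least $c_0/\epsilon^2$.*

*Proof.* Take an interior point $(\rho,\mathbf x_0)$ of $\mathcal K$, and a scene $\rho'\ne\rho$ close to $\rho$. Define
$$\Phi(x_1,x_2)=(x_1,x_2)+\Gamma\,(1+x_1,x_2),\qquad\Gamma=\frac{(\rho'-\rho)x_1}{\Delta},\qquad \Delta=\rho(1+x_1)+x_2 .$$
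Substitution in (2) shows that $\Phi(\mathbf x)$ has the same bearings in the scene $\rho'$ as $\mathbf x$ has in the scene $\rho$. For $\rho'$ close enough to $\rho$, it maps a neighborhood of $\mathbf x_0$ in $\mathcal K_\rho$ diffeomorphically into $\mathcal K_{\rho'}$.

Consider the ray $(x_1,x_2)=t(1,\nu)$ through $\mathbf x_0$. In the basis $\{(1,\nu),(1,0)\}$ we have $\mathbf x=(t,0)$ and $\Phi=(t(1+\Gamma),\Gamma)$. With dots denoting $d/dt$,
$$\det(\mathbf x,\dot\Phi)=t\dot\Gamma=\frac{(\rho'-\rho)\rho t}{\Delta^2},$$
$$\det(\Phi,\dot\Phi)=t\dot\Gamma-\Gamma-\Gamma^2=-\frac{(\rho'-\rho)(\rho'+\nu)t^2}{\Delta^2}.$$
The signs are opposite. Lemma 4 therefore applies to the closed-loop fields of the two scenes. ∎

**Corollary 1.** *For each $k\ge3$, there are desired bearings and a compact set $\mathcal K\subset\mathcal D$ such that the conclusion of Theorem 1 holds for all fields that depend on the current bearings only through $\mathbf v=\sum_i\mathbf u_i/\|\sum_i\mathbf u_i\|$ and $\measuredangle(\mathbf u_1,\mathbf u_2)$.*

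*Proof.* In the two scenes above, first place landmarks $3,\dots,k$ at $\mathbf p_2$. The two readings are then local coordinates for $(\mathbf u_1,\mathbf u_2)$, so the map that matches them between the scenes is $\Phi$. Now perturb the extra landmarks, with the same desired bearings in both scenes, so that these bearings are distinct and the landmarks are not collinear. By the implicit function theorem, the matching map stays $C^1$-close to $\Phi$. The sign condition of Lemma 4 and the feasibility of the straight paths are open conditions, so they persist. Let $\mathcal K$ consist of these two scenes, with small closed discs about $\mathbf x_0$ and its matching point. ∎

**Remark 1.** The unicycle controller of [4] aligns the robot with a navigation field. In the setting of Theorem 1, following the integral curves of an $\epsilon$-short field at unit speed requires a peak angular velocity of order $\epsilon^{-2}$ or more.

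### B. Radial and tangential vector fields

We now turn to the construction, for any $k\ge2$. Let $\alpha$ be the angle of $\mathbf u_1$, and put
$$s\doteq\sum_{i=1}^k(1+\mathbf u_1^\mathsf T\mathbf u_i)\in[2,2k],\qquad\mathbf y\doteq s\,\mathbf u_1 .$$
The robot measures $\mathbf y$, whose polar coordinates are $(s,\alpha)$. Its value $\mathbf y^*$ at the home is the same in every scene. Our fields have the form
$$\boldsymbol f=-g\,\mathbf u_1-m\,\mathbf u_1^\perp, \tag{3}$$
where $g$ and $m$ are smooth gain functions.

**Lemma 5.** *The map $(\sigma,\mathbf x)\mapsto(\sigma,\mathbf y)$ is an analytic diffeomorphism of $\mathcal D$ onto an open set $\mathcal Y$. Under (3),*
$$\dot s=ag+bm,\qquad\dot\alpha=cm, \tag{4}$$
*where $a,b,c$ are analytic on $\mathcal Y$, $a>0$ and $c=1/r_1$.*

*Proof.* Since $\mathbf x=\mathbf p_1-r_1\mathbf u_1$, we have $\dot r_1=g$ and $\dot\alpha=m/r_1$. Moreover,
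$$a=\frac{\partial s}{\partial r_1}=\sum_i\frac{\sin^2\measuredangle(\mathbf u_1,\mathbf u_i)}{r_i}.$$
On $\mathcal D$, some landmark is off the line through $\mathbf x$ and $\mathbf p_1$, so $a>0$. Its term in $s$ increases strictly along the whole ray from $\mathbf p_1$ through $\mathbf x$, and no term decreases. The map is thus an injective local diffeomorphism. ∎

The *$\sigma$-length* of a curve in $\mathcal Y_\sigma$ is the length of the corresponding physical path. By (3), the turning of a trajectory is at most
$$\mathrm{TV}(\alpha)+\mathrm{TV}(\arg(g,m)).$$
On a compact subset of $\mathcal Y$, the first term is at most a constant times the length.

We picture $s$ as increasing to the right and $\alpha$ as increasing upward. A value of $\alpha$ is a *level*. Where $m=0$, the robot keeps its level and moves in a straight line. Reflecting either coordinate together with its gain preserves the form of (4), so we describe each part of the field in one orientation only.

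### C. Rails

Fix a compact set $\mathcal C'\subset\mathcal Y$. Let $H$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $0\le\chi\le\tilde\chi\le1$ be smooth, with

- $\chi=1$ on $[-\frac12,\frac12]$ and $\chi=0$ outside $(-1,1)$;
- $\tilde\chi=1$ on $[-\frac12,\frac72]$ and $\tilde\chi=0$ outside $(-1,4)$.

Choose $\mu\in(0,1]$ so that
$$\mu(|b|+c)(1+\max H')\le a/4\quad\text{on }\mathcal C'. \tag{5}$$

**Definition 2.** A *rail* is a compact embedded smooth arc $s=\psi(\alpha)$, together with a smooth speed $m_0(\alpha)$ satisfying $|m_0|\le\mu/(1+|\psi'|)$. Near both ends, $\psi$ is constant and $|m_0|=\mu$. Each end is assigned an *outlet side*, left or right. The speed has at most one zero, called the *center*. A rail with a center is either a *fork*, with $m_0'>0$ there, or the *home rail*, with $m_0'<0$ and center $\mathbf y^*$.

Take finitely many disjoint rails whose ends lie at distinct levels. For a small width $\delta>0$, we define the gains in three kinds of regions.

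*Tubes.* Around each rail, put $z=(s-\psi(\alpha))/\delta$ and set
$$g=-z,\qquad m=m_0(\alpha)\chi(z),\qquad|z|\le1 .$$

*Boxes.* Consider an upper end at level $\alpha_0$ with its outlet on the right, and put $w=(\alpha-\alpha_0)/\delta$. Stop the tube at $w=-3$ and attach the box $(z,w)\in[-1,4]\times[-3,2]$. Let $g_0(z)$ be smooth, equal to $-z$ for $z\le\frac32$, equal to $z-3$ for $z\ge2$, and negative in between. In the box, set
$$g=(1-H(w+1))\,g_0(z)+H(w+1),\qquad m=\pm\mu\eta,$$
$$\eta=(1-H(w-1))\big[\chi(z)+H(w+3)(\tilde\chi(z)-\chi(z))\big].$$
The sign is that of $m_0$ at this end. The side $z=4$ is the outlet.

*Gaps.* Elsewhere set $m=0$. On each level, the tubes and boxes cut the line $s\in\mathbb R$ into gaps. In the gap next to an outlet, let $g$ point away from the box. In every other gap, choose one *ridge* point and let $g$ point away from it.

The ridge points can be chosen along continuous graphs. Indeed, the gaps vary continuously except at an end, where two of them merge. There, the ridge on the outlet side follows $z=3$ for $-8\le w\le-3$ and joins the zero set of $g$ in the box. The other ridge stays on the opposite side of the box for $|w|\le8$ and continues in the merged gap. Between these bands of levels, we interpolate.

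These signs agree with the formulas along the boundaries of all tubes and boxes. A partition of unity therefore extends $g$ smoothly to the gaps, with the prescribed signs and with zeros only on the ridges. The ridges have measure zero.

In the next two lemmas, the constants in $O(\cdot)$ depend only on $\mathcal C'$. The symbol $o(1)$ refers to $\delta\to0$ with everything else fixed, uniformly in the scene.

**Lemma 6.** *For small $\delta$, the following holds in each scene $\sigma$, for stretches of tubes and for boxes that lie in $\mathcal C'_\sigma$.*

*1) A trajectory in a tube moves along the rail in the direction of $m_0$, and can leave only into a box. If it covers a stretch of $\sigma$-length $\ell$, then its length is $\ell+o(1)$. Its turning is $O(1+\ell+\mathrm{TV}(\arctan\psi'))$, with the variation taken over that stretch. On the home rail it converges to the home.*

*2) Almost every trajectory in a box leaves it, with length $O(\delta)$ and turning $O(1)$. If $m_0$ points towards the end, it leaves through the outlet. Otherwise it leaves through the outlet or into the tube.*

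*Proof.* 1) In the tube,
$$\delta\dot z=-az+(b-c\psi')m, \tag{6}$$
and the last term has modulus at most $a/4$ by (5). So the trajectory enters $|z|\le\frac12$ within time $O(\delta)$ and stays there. Until it does, $|g|\ge\frac12$ and the gains change at rate $O(1/\delta)$. This part has turning $O(1)$.

For $|z|\le\frac12$ we have $m=m_0(\alpha)$, and $\alpha$ is monotone. Lemma 3 applied to (6) gives $\mathrm{TV}(z)\le C_1(1+\delta\,\mathrm{TV}(z))$ on every finite time interval. Here $C_1$ depends on the rail but not on $\delta$. Thus $\mathrm{TV}(s-\psi(\alpha))=o(1)$, which proves the length estimate.

If $m_0=0$ along the trajectory, the motion is straight. Otherwise the ratio $\xi=g/m$ satisfies
$$\delta\dot\xi=(a+\delta cm_0')(\bar\xi-\xi),\qquad\bar\xi=\frac{c\psi'-b}{a+\delta cm_0'} .$$
As $\delta\to0$, the function $\arctan\bar\xi$ of $(s,\alpha)$ converges in $C^1$ to $\arctan((c\psi'-b)/a)$. This limit is a uniformly Lipschitz function of $a$, $b$, $c$ and $\arctan\psi'$. Lemma 3 now gives the turning estimate. On the home rail, $\alpha$ converges to the level of $\mathbf y^*$, and then $z\to0$ by (6).

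2) The coordinate $w$ is monotone. The flow points inward on the left side, and $m=0$ on the top side and on the bottom side outside the tube. So only the stated exits are possible.

Let $V=-\int_0^z g\,dz\mp C_2w$. For a large constant $C_2$, equation (4) gives $\delta\dot V\le-c_2(g^2+\eta)$ with $c_2>0$. Outside the strip
$$S=[\tfrac52,\tfrac72]\times[-3,-2],$$
the function $g^2+\eta$ has a positive lower bound. The time spent outside $S$ is therefore $O(\delta)$. It contributes length $O(\delta)$ and turning $O(1)$.

The flow points outward on the vertical sides of $S$, so $S$ is visited at most once. In $S$ we have $g=z-3$ and $m=\pm\mu H(w+3)$. If $m=0$, the motion is straight. Otherwise
$$\delta\dot z=a(z-3)+bm,\qquad\delta\dot\xi=(a\mp c\mu H')\xi+b .$$
Both leading coefficients are at least $a/2$, and $\mathrm{TV}(w)\le1$. Lemma 3 gives first $\mathrm{TV}(z)=O(1+\delta\,\mathrm{TV}(z))$, so that $\mathrm{TV}(z)=O(1)$. It then gives $\mathrm{TV}(\arctan\xi)=O(1)$.

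Finally, the divergence of (4) on $S$ is $(a\pm c\mu H')/\delta+O(1)$, which has a positive lower bound. Area grows exponentially there, so the points that stay in $S$ forever form a null set. ∎

### D. Switches

Suppose that an end at level $\alpha_0$ has its outlet on the right, and that the next rail on this level is met at the center of a fork. Fix a closed segment $J$ of this level, strictly between the end and the fork. Since $g>0$ on $J\times\{|w|\le8\}$, we may take $g=1$ there. On this rectangle we replace $m=0$ by
$$m=\delta\,\chi(w/8)\,\big[A(s,\mathbf u)\,w+B(s,\mathbf u)\big], \tag{7}$$
where $A$ and $B$ are smooth and vanish near the ends of $J$. We call the result a *switch*. It is the only place where the gains depend on more than $\mathbf y$.

**Lemma 7.** *Let $\Sigma_+,\Sigma_-$ be disjoint compact sets of scenes for which $J\subset\mathcal Y_\sigma$. There are $A,B$, independent of $\delta$, such that the following holds for small $\delta$. Every trajectory from the outlet takes the upper branch of the fork if $\sigma\in\Sigma_+$, and the lower branch if $\sigma\in\Sigma_-$. In any scene for which the switch lies in $\mathcal C'_\sigma$, passing it takes turning $o(1)$ and length at most the $\sigma$-length of $J$ plus $o(1)$.*

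*Proof.* For fixed $A$ and $B$, both $m$ and its derivative along a trajectory are $o(1)$. This proves the last statement. For $|w|\le4$, equations (4) and (7) give, up to a term $o(1)$,
$$\frac{dw}{ds}=\kappa\,(Aw+B),\qquad\kappa\doteq c/a>0, \tag{8}$$
with $\kappa$ and $\mathbf u$ evaluated on $J$. Trajectories from the outlet arrive with $|w|\le3$. It suffices to make all such solutions of (8) stay in $|w|\le3$ and finish with $\pm w>0$ on $\Sigma_\pm$. Compactness and continuous dependence then give the claim.

Put $\Sigma=\Sigma_+\cup\Sigma_-$. For a nondegenerate interval $I\subset J$, let $\mathcal E_I\subset C(\Sigma)$ be the closed span of the functions
$$\sigma\mapsto\kappa(\sigma,s)\,P(\mathbf u(\sigma,s)),\qquad s\in I,\quad P\text{ affine}.$$
The integral of such a function against a finite signed measure on $\Sigma$ is analytic in $s$. A measure that annihilates $\mathcal E_I$ therefore annihilates $\mathcal E_J$. By the Hahn–Banach theorem, $\mathcal E_I=\mathcal E_J\doteq\mathcal E$ for every $I$.

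Using narrow bumps in $s$, any $q\in\mathcal E$ can be approximated uniformly by $\int_I\kappa A\,ds$ with $A$ smooth and supported in $I$. The same holds for $B$. Hence, on any subinterval, (8) can approximate either of the operations
$$w\mapsto w\exp q,\qquad w\mapsto w+q,\qquad q\in\mathcal E. \tag{9}$$

Next we show that $\mathcal E$ separates scenes. If it does not separate two scenes, they have the same $\kappa$ and the same bearings along $J$. On a level, $\kappa\,ds=d\log r_1$. After scaling and translating one scene, both therefore have the same $\mathbf p_1$ and the same physical segment corresponding to $J$.

The landmarks off the line of this segment then coincide by triangulation, and there is at least one of them. Together with $\mathbf p_1$ and the desired bearings, it determines the home. Each remaining landmark $\mathbf p_j$ lies on the line of the segment and on the line through the home in direction $\mathbf u_j^*$. These lines differ, because only the first contains $\mathbf p_1$. So all landmarks coincide, and the two scenes are equal.

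The span of $\{\exp q:q\in\mathcal E\}$ is thus an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, some sum $\sum_{j=1}^n d_j\exp q_j$ has sign $\pm$ on $\Sigma_\pm$. Fix a positive $q_0\in\mathcal E$, such as $\kappa(\cdot,s)$ for some $s\in J$, and put $q_{n+1}=0$. Start from $w=0$. For $j=1,\dots,n$, add $d_jq_0$ and then multiply by $\exp(q_j-q_{j+1})$. The result is $q_0\sum_jd_j\exp q_j$.

By (9), these steps can be carried out on consecutive subintervals of the second half of $J$, accurately enough to preserve the final signs. Scale $B$ down so that this solution stays in $|w|\le1$. On the first half of $J$, take $B=0$ and let $A$ be a large negative bump. This makes the later contribution of any initial value $|w|\le3$ as small as needed. ∎

### E. Combined flow

**Definition 3.** A *network of mesh $h$* is a finite set of directed curves in the $\mathbf y$-plane. Each is a compact smooth graph $s=\psi(\alpha)>0$ over an interval shorter than $2\pi$, with curvature at most $1/(10h)$. We require the following.

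1) The network contains a *grid*. This consists of two perpendicular families of parallel segments running across the disc $\|\mathbf y\|\le2k+1$. Neighbors in a family have opposite directions and are between $h/2$ and $h$ apart. The point $\mathbf y^*$ lies on one grid segment and on no other curve.

2) Curves meet transversally, two at a time, and away from their ends. The *vertices*, namely the crossings, the ends and $\mathbf y^*$, lie at distinct levels.

The second condition can be arranged by arbitrarily small translations and trimmings of the curves. The vertices cut the curves into *edges*. Within the grid, each edge lies in one cell, so the curvature bound limits its length to $2h$.

Given a constant $K$, a *chain from $\mathbf y$* is a sequence of directed arcs of network curves that leads from $\mathbf y$ to $\mathbf y^*$. Jumps of size at most $Kh$ are allowed before, between and after the arcs.

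**Proposition 1.** *Fix a compact set $\mathcal C\subset\mathcal Y$ and a constant $K$. There are $C,h_0>0$ such that, for every network of mesh $h\le h_0$ with at most $N$ edges on each curve, some smooth field has the following property.*

*In each scene $\sigma$, exclude a null set of starts. Consider a remaining start in $\mathcal D_\sigma$ whose reading $\mathbf y$ is more than $10h$ from all ends of curves. Suppose that $\mathcal C_\sigma$ contains a chain from $\mathbf y$ with $n\ge1$ arcs of total $\sigma$-length $\ell$. Then the trajectory is feasible, converges to the home, and satisfies*
$$\mathrm{length}+\frac{h}{CN}\,\mathrm{turning}\le\ell+Cnh. \tag{10}$$

*Proof.* Choose compact sets $\mathcal C\subset\mathcal C^1\subset\mathcal C^2\subset\mathcal C'\subset\mathcal Y$, each in the interior of the next. Put $\lambda=h/N$.

*Routes.* In the alternating grid, two points at distance $O(h)$ are joined by a directed path of $O(1)$ segments and length $O(h)$. Trim each arc of a chain to its first and last grid crossings. Discard the arcs that have none, which have length $O(h)$. Then replace the jumps and the removed parts by grid paths.

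This produces a directed path to $\mathbf y^*$ from any vertex within $8h$ of $\mathbf y$. The path has $O(nN)$ edges and $\sigma$-length at most $\ell+O(nh)$. For small $h_0$ it lies in $\mathcal C^1_\sigma$.

*Costs.* Define the true cost of an edge in $\mathcal C^2_\sigma$ as its $\sigma$-length plus $\lambda$. Let $M$ exceed by at least one the sum, over all edges, of their largest true costs. With a cutoff function of $\sigma$, assign to each edge a cost that is continuous in $\sigma$ and is

- equal to the true cost if the edge lies in $\mathcal C^1_\sigma$;
- at least the true cost if the edge lies in $\mathcal C^2_\sigma$;
- equal to $M$ otherwise.

Paths stop at $\mathbf y^*$ or at the final end of a curve, and the latter costs an extra $M$. Let $V_\sigma(v)$ be the least cost of such a path from the vertex $v$. It is a minimum over finitely many simple paths, so it is continuous in $\sigma$. For the vertices considered above,
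$$V_\sigma(v)\le\min\{M-1,\ \ell+O(nh)\}. \tag{11}$$

At a crossing $v$, label the two outgoing edges $+$ and $-$. Let $Q_\pm(\sigma)$ be the cost of the edge plus the value of $V_\sigma$ at its head. Put $\iota=\lambda/(1+\text{total number of edges})$, and define the disjoint compact sets
$$\Sigma_\pm(v)=\{\sigma:\ v\in\mathcal C^2_\sigma,\ \ Q_\pm(\sigma)\le Q_\mp(\sigma)-\iota\}.$$

*Rails.* Around each crossing and around $\mathbf y^*$, take a small rectangle in $(s,\alpha)$ that the curves enter and leave through its top and bottom. In its middle, place the vertical rails listed below, up to scaling and reflection of the axes.

| Vertex | Incoming rails | Other rails |
|---|---|---|
| One curve up, one down | $\{0\}\times[-4,1]$ up, $\{1\}\times[0,4]$ down | fork $\{2\}\times[-4,4]$ |
| Both curves up | $\{0\}\times[-4,-1]$ up, $\{1\}\times[-4,0]$ up | fork $\{2\}\times[-2,4]$, and $\{3\}\times[-3,4]$ up |
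| $\mathbf y^*=(1,0)$ | $\{0\}\times[-4,-1]$ up | home rail $\{1\}\times[-2,1]$, and $\{0\}\times[2,4]$ up |

Each fork has center $(2,0)$. Join the points at heights $\pm4$ to the original curves, in order, by disjoint smooth graphs of turning $O(1)$. All other ends in the table have their outlet on the right. At the ends of the original curves, make $\psi$ locally constant and choose either outlet side.

At a crossing, the first incoming rail delivers the robot to the second. The second delivers it from $(1,0)$ to the fork, whose branches lead to the two outgoing edges. Between $(1,0)$ and $(2,0)$, install the switch of Lemma 7 that sends $\Sigma_\pm(v)$ to the edge labeled $\pm$.

Choose the rectangles first. Make them small enough that their ranges of levels are disjoint, that together they add length at most $h$, and that those at vertices in $\mathcal C^2$ lie in the interior of $\mathcal C'$. Then choose the switches. Finally, choose $\delta$ so small that Lemmas 6 and 7 apply and their length errors sum to at most $h$. This defines a smooth field (3) on all bearing tuples.

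*Trajectories.* Fix a scene. We exclude the starts on ridges, those that remain in a box forever, and those that enter the tube of a fork exactly at the level of its center. Each case places the trajectory in a fixed null set at some rational time. Since the flow maps are diffeomorphisms onto their images, the excluded set is null.

Each level meets the grid at intervals of at most $2h$, and meets at most one rectangle. The bands $|w|\le8$ of different ends are disjoint. A remaining trajectory therefore enters a tube within $5h$ of $\mathbf y$, after at most one box and one switch. It then either converges on the home rail or arrives along an edge at a vertex $v_0$ within $8h$ of $\mathbf y$. This first phase has length $O(h)$ and turning $O(1)$.

At each subsequent crossing $v\in\mathcal C^2_\sigma$, the robot takes an edge with
$$\text{cost}+V_\sigma(\text{head})\le V_\sigma(v)+\iota .$$
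Indeed, the switch selects the better edge if $\sigma\in\Sigma_\pm(v)$, and otherwise both edges satisfy the inequality.

Every cost is at least $\lambda>\iota$, so $V_\sigma$ decreases strictly. By (11) and induction, the robot never uses an edge outside $\mathcal C^2_\sigma$, never reaches the end of a curve, and never repeats a vertex. It therefore reaches the home rail after some number $j$ of edges, with total cost at most $V_\sigma(v_0)+\lambda$. It stays in $\mathcal C'_\sigma$ throughout, so it is feasible.

By Lemmas 6 and 7, its turning is $O(j+1)$, and its length plus $\lambda j$ is at most $V_\sigma(v_0)+O(h)$. Together with (11), this gives (10). ∎

### F. Control synthesis for two landmarks

To match Theorem 1, we need a network with about $1/h$ curves that serves a continuum of scenes. This is possible because, in suitable coordinates, the straight paths of all scenes are straight lines.

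**Theorem 2.** *Let $k=2$, and let $\mathcal K\subset(0,\infty)\times\mathcal B$ be compact. There is a constant $C$ such that, for every small $\epsilon>0$, some smooth field is $\epsilon$-short on $\mathcal K$ and has turning at most $C\epsilon^{-1}\log^3(1/\epsilon)$. The turning bound holds in every scene $\rho$, from almost every start in $\mathcal K_\rho$.*

*Proof.* Put $X=1/\tau_1$ and $Y=\tau_2/\tau_1$. These depend only on the bearings and determine them. In the scene $\rho$, with $\nu=x_2/x_1$, equation (2) gives
$$Y=\rho\nu+(\nu-\rho)X,\qquad x_1=\frac{X}{\nu-X}. \tag{12}$$
A straight path to the home therefore follows a line $Y=\beta+\gamma X$ down to $X=0$. Conversely, each pair $(\beta,\gamma)$ with $\beta>0$ comes from a unique pair $(\rho,\nu)$, which depends smoothly on it.

The *guide* of $(\beta,\gamma)$ is the image in the $\mathbf y$-plane of the corresponding physical segment $0\le x_1\le R$, directed towards the home. Let $\mathcal G\subset\{\beta>0\}$ be a compact neighborhood of the pairs that arise from $\mathcal K$. The guides of $\mathcal G$ have uniformly bounded curvature. They are graphs over $\alpha$, because their physical segments are not collinear with $\mathbf p_1$.

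The quantity $Y-X^2=(\nu-X)(\rho+X)$ has a positive lower bound near the straight paths from $\mathcal K$. At the far ends of the guides, it tends to zero as $R\to\infty$. So for large $R$, the guides include all points of their lines with $X\ge0$ near these paths. Their ends also keep a positive distance from the readings of $\mathcal K$.

Fix a large integer $l_0$. For small $h$, define $l_1$ by $4^{-l_1}\le h<4^{1-l_1}$. For each $l=l_0,\dots,l_1$, take the guides of *order $l$*, namely those with
$$(\beta,\gamma)\in\mathcal G\cap\big(2^lh\,\mathbb Z\times2^{-l}\mathbb Z\big).$$
There are $O(1/h)$ of each order. Add a grid and perturb to obtain a network. Its curves belong to a fixed semialgebraic family, so any two cross a bounded number of times. Hence $N=O(l_1/h)$.

Now take $(\rho,\mathbf x)\in\mathcal K$, with line $(\beta,\gamma)$ and abscissa $X_0$. Put $\gamma_l=2^{-l}(\lfloor2^l\gamma\rfloor+2)$. Then
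$$2^{-l}<\gamma_l-\gamma\le2^{1-l},\qquad\gamma_l-\gamma_{l+1}\ge2^{-l-1}.$$
Jump by at most $2^{l_0}h$ in $Y$ to a line of order $l_0$ and slope $\gamma_{l_0}$, and move towards $X=0$. On a line of order $l<l_1$, change to the first line of order $l+1$ and slope $\gamma_{l+1}$ that is met. This happens within a change of $4^{l+1}h$ in $X$. Stop when $X=0$.

Along the resulting path, the deviation $\zeta(X)=Y-\beta-\gamma X$ satisfies $|\zeta'|\le2^{1-l_0}$ and
$$|\zeta|\le2^{l_0}h+\sum_{l=l_0}^{l_1-1}2^{1-l}4^{l+1}h+2^{1-l_1}X_0=O(\sqrt h),$$
$$\int\zeta'^2\,dX\le16\,l_1h+4^{1-l_1}X_0=O(l_1h).$$
For large $l_0$ and small $h$, all lines used thus belong to $\mathcal G$. The path also stays in a fixed compact subset of $\mathcal Y$.

We estimate its length in the actual scene $\rho$. By (12), the ratio $x_2/x_1$ along it equals $\nu+\zeta/(\rho+X)$. Parametrize the physical path by $X$. Its radial speed has a positive lower bound, since this is true for $\zeta\equiv0$ and both $\zeta$ and $\zeta'$ are small. Its tangential speed is $O(|\zeta|+|\zeta'|)$. Its length is therefore at most
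$$\|\mathbf x\|+O(h)+O\Big(\int(\zeta^2+\zeta'^2)\,dX\Big)=\|\mathbf x\|+O(l_1h).$$

In the perturbed network this gives a chain with $O(l_1)$ arcs and the same length bound. By Proposition 1,
$$\mathrm{length}+\frac{h}{CN}\,\mathrm{turning}\le\|\mathbf x\|+O(l_1h).$$
The length is at least $\|\mathbf x\|$. So the excess is $O(l_1h)$, and the turning is $O(Nl_1)=O(l_1^2/h)$. Take $h$ to be a small constant multiple of $\epsilon/\log(1/\epsilon)$. ∎

### G. Control synthesis around FOV obstacles

We finally allow any number of landmarks, and starts from which the straight path is infeasible.

**Theorem 3.** *For every $k\ge2$, every compact set $\mathcal K\subset\mathcal D$ and every $\epsilon>0$, some smooth field is $\epsilon$-short on $\mathcal K$.*

*Proof.* Take $(\sigma_0,\mathbf x_0)\in\mathcal K$. By Lemmas 1 and 5, there is a polygonal path in $\mathcal Y_{\sigma_0}$ from its reading to $\mathbf y^*$, with $\sigma_0$-length less than $L_{\sigma_0}(\mathbf x_0)+\epsilon/3$.

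For $(\sigma,\mathbf x)$ near $(\sigma_0,\mathbf x_0)$, join its reading to the start of this polygon by two segments parallel to the Cartesian axes of the $\mathbf y$-plane. On a small enough neighborhood, the resulting paths lie in a compact subset of $\mathcal Y$. By continuity of $L$, they have $\sigma$-length less than $L_\sigma(\mathbf x)+\epsilon/2$. Finitely many such neighborhoods cover $\mathcal K$.

Extend the directed sides of the chosen polygons to chords of the disc $\|\mathbf y\|\le2k+1$. Add an axis-parallel grid of mesh $h$, and perturb to obtain a network. All its ends are far from the readings, which satisfy $\|\mathbf y\|\le2k$.

Every pair in $\mathcal K$ now has a chain of $\sigma$-length at most $L_\sigma(\mathbf x)+\epsilon/2+O(h)$. These chains lie in a fixed compact subset of $\mathcal Y$, and their number of arcs is bounded independently of $h$. Proposition 1 with small $h$ completes the proof. ∎

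**Remark 2.** The field of Theorem 3 goes around the landmarks on the better side whenever the two sides differ in length by more than $\epsilon$. This holds even if the initial bearings do not determine which side is better.

**Remark 3.** Theorems 2 and 3 describe what is possible with exact measurements. They give no bound on travel time or on the derivatives of the field. They also give no guarantee under noise or outside $\mathcal K$.

## IV. CONCLUSIONS

For planar homing with exact bearings, the missing ranges impose no positive lower bound on the excess length of a memoryless navigation field. This holds under FOV constraints, on compact subsets of $\mathcal D$ and from almost every start. With two landmarks and starts behind the home, short paths must instead turn often: the least worst-case turning at excess $\epsilon$ is $\epsilon^{-1}$, up to logarithmic factors. We do not know whether fields that read three or more bearings freely obey a similar bound, or how much turning is needed around FOV obstacles.

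## REFERENCES

[1] D. Lambrinos, R. Möller, R. Pfeifer, and R. Wehner. Landmark navigation without snapshots: the average landmark vector model. In *Proc. Neurobiol. Conf. Göttingen*, 1998.

[2] R. Tron and K. Daniilidis. An optimization approach to bearing-only visual homing with applications to a 2-D unicycle model. In *IEEE International Conference on Robotics and Automation*, 2014.

[3] B. Trimarchi, F. Schiano, and R. Tron. A control barrier function candidate for quadrotors with limited field of view. arXiv:2410.01277, 2024.

[4] A. Karimian and R. Tron. Bearing-only navigation with field of view constraints. arXiv:2009.07308, 2020.

[5] M. O. Franz, B. Schölkopf, H. A. Mallot, and H. H. Bülthoff. Where did I take that snapshot? Scene-based homing by image matching. *Biological Cybernetics*, 79, 1998.

[6] Z. Wang, S. B. Andersson, and R. Tron. Bearing-based formation control with optimal motion trajectory. arXiv:2203.11967, 2022.

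[7] S. Bhattacharya, R. Murrieta-Cid, and S. Hutchinson. Optimal paths for landmark-based navigation by differential-drive vehicles with field-of-view constraints. *IEEE Transactions on Robotics*, 23(1), 2007.

[8] F. Ancona and A. Bressan. Nearly time optimal stabilizing patchy feedbacks. *Annales de l'Institut Henri Poincaré C*, 24, 2007.

[9] B. Tovar, R. Murrieta-Cid, and S. M. LaValle. Distance-optimal navigation in an unknown environment without sensing distances. *IEEE Transactions on Robotics*, 23(3), 2007.

[10] A. Amiri and S. M. LaValle. Smooth feedback motion planning with reduced curvature. arXiv:2604.01614, 2026.

[11] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek. Sequential composition of dynamically dexterous robot behaviors. *International Journal of Robotics Research*, 18(6), 1999.

[12] J.-S. Li and N. Khaneja. Ensemble control of Bloch equations. *IEEE Transactions on Automatic Control*, 54(3), 2009.

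[13] A. Agrachev, Yu. Baryshnikov, and A. Sarychev. Ensemble controllability by Lie algebraic methods. arXiv:1603.07133, 2016.

[14] G. A. Di Luna, P. Flocchini, N. Santoro, and G. Viglietta. TuringMobile: a Turing machine of oblivious mobile robots with limited visibility and its applications. In *International Symposium on Distributed Computing*, 2018.

[15] D. J. Aldous and W. S. Kendall. Short-length routes in low-cost networks via Poisson line patterns. *Advances in Applied Probability*, 40, 2008.

[16] S. Solomon. Euclidean Steiner shallow-light trees. *Journal of Computational Geometry*, 6(2), 2015.
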